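# On Tagging and Distribution Verification: One Bit Suffices Relative to a Classical Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution is *verifiable* if it has an efficient identity tester that no time-bounded uniform sampler can fool. Cavalar, Goldin, Gray, Hiroka and Morimae introduced this notion. They showed that if one-way functions exist, then no classically samplable distribution of high entropy is verifiable. We ask whether a distribution can be made verifiable by appending a tag to each sample, and how long the tag must be. For classical samplers, no tag helps. For quantum samplers, we prove the following.

- Relative to a classical oracle, quantum-secure one-way functions exist, and yet every distribution in a prescribed countable family becomes verifiable after appending **one bit**.
- Relative to this oracle, some quantumly samplable distribution over $n+1$ bits with entropy $n-o(1)$ is verifiable. This gives a relativized negative answer to an open problem of Cavalar et al.
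- In the plain model, if quantum-secure one-way functions exist, then no tag helps a high-entropy distribution against adversaries with $n^\delta$ bits of advice. Our construction tolerates $O(\log n)$ bits.
- Relative to the same oracle, some $n$-bit strings have quantum time-bounded Kolmogorov complexity $quK^t\le\log^2n+O(1)$, but need $n-O(\log n)$ qubits in every efficiently decodable description.

The main tool is a fixed classical oracle that lets a quantum algorithm draw samples from a given distribution and do essentially nothing else.

## 1 Introduction

Identity testing asks whether a list of samples was drawn from a known distribution $\mathcal D$. Over $\{0,1\}^n$, this takes exponentially many samples in general. Cavalar et al. [CGG+25a] showed that polynomially many suffice when the samples come from a uniform time-bounded algorithm, and they studied when the test can also be made efficient.

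Their efficient verifiers require either that $\mathcal D$ has logarithmic entropy or that cryptography does not exist. For classical samplers this is close to necessary. An adversary can run the sampler on pseudorandom coins, which destroys its entropy without any detectable change. Even the uniform distribution is then unverifiable.

A familiar way to make an object checkable is to add redundancy to it. This suggests the question of this paper.

*Can a distribution be made verifiable by appending a tag to each sample? If so, how long must the tag be?*

The tag is part of the sample, so its distribution must be verified too. Any randomness in the tag gives the adversary one more place to cheat.

### 1.1 Our Contributions

An *$\ell$-bit tagging* of $\mathcal D$ is a distribution on strings that are $\ell$ bits longer, such that dropping the last $\ell$ bits gives $\mathcal D$ up to negligible statistical distance. Tagging cannot noticeably decrease entropy. So if one-way functions (OWFs) exist, no classically samplable tagging of a high-entropy distribution is verifiable [CGG+25a, Theorem 1.7]. That proof relativizes, and it covers quantum verifiers when the OWF is quantum-secure.

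**One bit suffices.** Quantum polynomial-time (QPT) samplers behave very differently.

**Theorem 1.1.** *Let $\mathfrak D$ be a countable family of distribution ensembles with polynomial output length, for example all QPT-samplable ones. There is a classical oracle relative to which:*

1. *quantum-secure OWFs exist;*
2. *every $\mathcal D\in\mathfrak D$ has a one-bit tagging that is QPT-samplable and adaptively-verifiable with a QPT algorithm, even against logarithmic advice.*

The tag length is optimal, since the uniform distribution is unverifiable without a tag. The family $\mathfrak D$ is fixed before the oracle.

**Verifiable distributions of high entropy.** Section 1.4 of [CGG+25a] asks whether every high-entropy QPT-samplable distribution is hard to verify, as holds classically when OWFs exist. Tagging the uniform distribution shows that OWFs cannot imply this by any relativizing proof.

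**Corollary 1.2.** *Relative to a classical oracle, quantum-secure OWFs exist, and some QPT-samplable distribution over $\{0,1\}^{n+1}$ with Shannon entropy at least $n-\mathsf{negl}(n)$ is adaptively-verifiable with a QPT algorithm.*

**Advice makes tags useless.** The answer is reversed if the adversary has a little more advice. This result needs no oracle.

**Theorem 1.3.** *Assume that quantum-secure OWFs exist, and let $\delta>0$. No QPT-samplable distribution with min-entropy $\omega(\log n)$ is adaptively-verifiable with a QPT algorithm against $n^\delta$ bits of advice.*

**$quK^t$ is not a description length.** The measure $quK^t(x|1^n)$ of [CGG+25a] is minus the logarithm of the probability that a universal time-$t$ quantum sampler outputs $x$. Classically, a string sampled with probability $2^{-k}$ has a description of length $k+O(\log n)$ that can be decoded efficiently with public randomness [LOZ22]. Our oracle rules out a quantum analogue with almost the largest possible gap.

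**Theorem 1.4 (informal; see Theorem 6.1).** *Relative to the oracle of Theorem 1.1, there are $n$-bit strings with $quK^{\mathrm{poly}}\le\log^2n+O(1)$ that no QPT decoder recovers from $n-\lceil3\log n\rceil$ qubits, even with public randomness.*

### 1.2 Technical Overview

**A sampler without coins.** We first need a sampler that cannot be run on pseudorandom coins. We plant a sparse random set of *tickets* in the Fourier spectrum of a Boolean function, so that Fourier sampling finds a ticket with constant probability. The oracle maps each ticket to a *label*, which is an independent sample from the target distribution.

No efficient algorithm puts noticeable query weight on any single ticket. Otherwise it would still do so after that ticket was deleted, when the oracle no longer depends on it. Talagrand's inequality then shows that the algorithm's output distribution for the *fixed* oracle is close to its average over all labelings. That average can be simulated from polynomially many independent samples.

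**Detecting forged samples.** We tag $x$ with a hidden random bit $\tau(x)$. By the simulation, the adversary effectively receives a list of honest pairs $(x,\tau(x))$. Each pair it outputs is either *copied* from this list or *forged*.

An oracle that checked a one-bit tag would reveal it. Instead, the oracle holds $n$ independent, very noisy copies of $\tau$, and reading the $j$th copy costs time $2^j$. All the copies together leave each tag uncertain, so a constant fraction of forged tags are wrong. As in [CGG+25a], the verifier knows the adversary's time bound. It estimates the number of wrong tags from the first copy that the adversary cannot afford.

**Detecting biased selection.** The adversary can still bias its output by choosing which samples to copy. The verifier estimates how much a given adversary favors a sample $y$ by planting $y$ in the simulator's list. It then checks that favored samples are not overrepresented. Only polynomially many adversary programs need to be tried.

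### 1.3 Related Works

**Distribution verification.** A later version of the source paper [CGG+25b] shows that all QPT-samplable distributions are verifiable if infinitely-often one-way puzzles do not exist. We know of no earlier high-entropy distribution that is efficiently verifiable in a world with quantum-secure OWFs.

**Certified randomness and verified sampling.** Non-interactive proofs of min-entropy exist in the quantum random oracle model [YZ24, CKM+26], and Jain, Mutreja and Roberts [JMR26] achieve the optimal rate. These protocols lower-bound the entropy of a string derived from a proof. They do not verify the distribution of the whole transmitted message.

Protocols for verifying quantum sampling also give different guarantees. The guarantee is computational in [KKR26] and is averaged over the oracle in [Ver26]. The work [Obf26] observes that authentication tags alone do not prevent selective submission, and it addresses this with encryption and a private verification key. Our samples are public, our verifier has no secrets, and our guarantee is statistical for a fixed oracle.

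**Coding theorems.** Saberikamarposhti [Sab26] proves a coding theorem for quantum samplers with slow decoding, conjectures a polynomial-time version, and notes a barrier to black-box resampling. Theorem 1.4 gives a classical oracle against every polynomial-time decoder, including decoders of quantum descriptions.

**Techniques.** Our tickets are inspired by Forrelation and its spectral variant [Aar10, BHNZ25], and by certified randomness from Fourier sampling [BBF+21]. The deletion argument is related to the reprogramming arguments of [CKM+26]. The principle that small query weights force the acceptance probability to concentrate appears in work on classical simulation of query algorithms [BDST26, Eav26]. Non-unitary sampling oracles were used for separations in [BNY25]. Our simulator uses Zhandry's small-range distributions [Zha12a], and our selection test is a form of Scheffé's test [DL01].

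### 1.4 Open Problems

Our oracle is structured. Is some high-entropy distribution verifiable relative to a random oracle alone? Can the verifier in Theorem 1.1 be classical while the adversary remains quantum?

## 2 Preliminaries

### 2.1 Notations

We write $\Delta$ for statistical distance and $a_+$ for $\max(a,0)$. Logarithms are base two. A classical oracle is a function $\{0,1\}^*\to\{0,1\}$ that can be queried in superposition.

A *$t$-time adversary* is a Turing machine that, on input $1^n$, prints a quantum oracle circuit within $t(n)$ steps. The circuit therefore makes at most $t(n)$ queries, each of length at most $t(n)$. An adversary with advice also receives a string that may depend on $n$ and on the oracle. If $\mathcal A$ outputs a list of strings, $\mathsf{Marginal}_{\mathcal A}$ is the distribution of a uniformly chosen entry.

### 2.2 Verification of Distributions

**Definition 2.1.** An ensemble $\mathcal D$ is *adaptively-verifiable with a QPT algorithm* if for every polynomial $p$ there is a polynomial $s$ such that, for every polynomial $t$, some QPT algorithm $\mathsf{Ver}$ has the following properties.

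**Correctness:** For all large $n$, $\mathsf{Ver}$ accepts $\mathcal D(1^n)^{\otimes s(n)}$ with probability at least $1-1/p(n)$.

**Adaptive security:** For every $t$-time adversary $\mathcal A$ that outputs $s(n)$ strings, and for all large $n$,
$$\Pr[\mathsf{Ver}\text{ accepts }\mathcal A(1^n)]\le1-\Delta(\mathsf{Marginal}_{\mathcal A}(1^n),\mathcal D(1^n))+1/p(n).$$

Security *against logarithmic advice* allows $\mathcal A$ up to $\log t(n)$ bits of advice. Security against $n^\delta$ bits is defined in the same way.

This strengthens [CGG+25a, Definition 4.2] by choosing $s$ before $t$, so that the adversary can be given time to write its samples. The verifiers of that paper also choose $s$ independently of $t$.

### 2.3 Query Complexity and Concentration

Consider a purified algorithm that makes $q\ge1$ queries to $F$, and let $\psi_h$ be its state before query $h$. The *query weight* of a point $v$ is $w^F(v)=\sum_h\|\Pi_v\psi_h\|^2$, where $\Pi_v$ projects the query register onto $v$. The weight of a set is the sum over its points. The total weight is $q$.

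**Lemma 2.2 (Hybrid argument [BBBV97]).** *If $F$ and $F'$ agree outside $C$, then at every step the two states are within Euclidean distance $2\sqrt{q\,w^F(C)}$. Hence output probabilities differ by at most this amount, and for every $v$,*
$$\Big|\sqrt{w^F(v)}-\sqrt{w^{F'}(v)}\Big|\le2q\sqrt{w^F(C)}.$$

The last bound is the triangle inequality applied to the vectors $(\Pi_v\psi_h)_{h\le q}$.

**Lemma 2.3 (Convex distance inequality [Tal95]).** *Let $Y$ have independent coordinates in a finite product space, and let $E$ be an event. Define*
$$d(Y,E)=\sup_{\lambda\ge0,\ \|\lambda\|_2\le1}\ \min_{Y'\in E}\sum_{z:\,Y(z)\ne Y'(z)}\lambda_z.$$
*Then $\mathbb E\,e^{d(Y,E)^2/4}\le1/\Pr[E]$. In particular, $\mathbb E\,d(Y,E)^2\le3$ if $\Pr[E]\ge1/2$.*

**Lemma 2.4 ([Zha12a, Zha12b]).** *Let $Y$ be a function whose values are independent samples from $\mathcal E$. Let $Y'(z)=y'_{\iota(z)}$, where $y'_1,\dots,y'_r\leftarrow\mathcal E$ are independent and $\iota$ is a random function into $[r]$. The outputs of a $q$-query algorithm on $Y$ and on $Y'$ are within statistical distance $27q^3/r$. Moreover, a $q$-query algorithm has the same output distribution on a random function as on a $2q$-wise independent one.*

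## 3 A Classical Oracle That Only Gives Samples

### 3.1 Definition

Fix a distribution $\mathcal E$ over $\{0,1\}^\ell$ and an integer $L$. Put $R=2^L$, $N=2^{3L}$ and $\mathcal Z=\{0,1\}^{3L}$. The *ticket oracle* for $(\mathcal E,L)$ is drawn as follows.

1. Draw independent uniform tickets $z_1,\dots,z_R\in\mathcal Z$. Let $S=\{z_1,\dots,z_R\}$ and $\sigma(u)=R^{-1/2}\sum_i(-1)^{z_i\cdot u}$.
2. For each $u\in\mathcal Z$, draw an independent uniform $\gamma_u\in[-1,1]$. Set $f(u)=1$ if $\gamma_u\le\frac12\sin\sigma(u)$, and $f(u)=-1$ otherwise.
3. For each $z\in\mathcal Z$, draw an independent label $Y(z)\leftarrow\mathcal E$.
4. Set $F(0,u)=f(u)$. Set $F(1,z)=Y(z)$ if $z\in S$, and $F(1,z)=\bot$ otherwise.

The distribution of $(S,f)$ does not depend on $\mathcal E$. We use two algorithms.

**$\mathsf{Draw}$:** Repeat the following $16L$ times. Use Fourier sampling to obtain $z$ with probability $\hat f(z)^2$, where $\hat f(z)=N^{-1}\sum_uf(u)(-1)^{z\cdot u}$, and query $F(1,z)$. Output the first answer other than $\bot$, or $0^\ell$ if there is none.

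**$\mathsf{Sim}_{\mathcal B}(y'_1,\dots,y'_r)$:** Here $\mathcal B$ is a $q$-query algorithm and $r$ is a power of two. Draw an $8q$-wise independent function $\iota:\mathcal Z\to[r]$. Run $\mathcal B$ with each label $Y(z)$ replaced by $y'_{\iota(z)}$.

The simulator queries $f$ and membership in $S$, but never uses $Y$. Its overhead is polynomial in $q$, $r$, $L$ and $\ell$.

### 3.2 Result

**Theorem 3.1.** *Let $\mathcal B$ make $q$ queries to $F$ and output $k$ bits. It may use any initial state and any other oracles that are fixed before $F$ is drawn. For fixed $(S,f)$, let $\overline{\mathcal B}$ be its output distribution averaged over $Y$. Then:*

1. $\mathbb E_F\,\Delta(\mathcal B^F,\overline{\mathcal B})\le12\cdot2^kq^{3/2}2^{-L/8}$.
2. *For every $(S,f)$, we have $\Delta(\overline{\mathcal B},\mathsf{Sim}_{\mathcal B}(\mathcal E^{\otimes r}))\le216q^3/r$.*
3. $\mathbb E_F\,\Delta(\mathsf{Draw}^F,\mathcal E)=O(2^\ell L^{3/2}2^{-L/8})$.

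The theorem rests on two claims, which we prove after it.

**Claim 3.2.** *Let $w_{\max}=\max_{z\in S}w^F(1,z)$ be the largest weight that $\mathcal B$ puts on a ticket. Then $\mathbb E\,w_{\max}\le26q^3R^{-1/2}$.*

**Claim 3.3.** *With probability $1-O(1/R)$, we have $\sum_{z\in S}\hat f(z)^2\ge1/16$.*

*Proof of Theorem 3.1.* **Item 1.** Fix $(S,f)$ and one output string. Let $\pi(Y)$ be the probability of that output. Let $M$ be a median of $\pi$, and put $E=\{Y:\pi(Y)\le M\}$.

Given $Y$, set $\lambda_z=w^F(1,z)$ for $z\in S$ and $\lambda_z=0$ elsewhere. Then $\|\lambda\|_2^2\le q\,w_{\max}$. By the definition of $d$, some $Y'\in E$ differs from $Y$ on a set of $\lambda$-weight at most $d(Y,E)\|\lambda\|_2$. Labels outside $S$ do not affect $F$, so Lemma 2.2 gives
$$(\pi(Y)-M)_+\le2\sqrt{q\,d(Y,E)\|\lambda\|_2}\le2q^{3/4}\,d(Y,E)^{1/2}\,w_{\max}^{1/4}.$$
Now average over $Y$ and $(S,f)$. By Hölder's inequality, Lemma 2.3 and Claim 3.2,
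$$\mathbb E(\pi-M)_+\le2q^{3/4}\big(3\cdot26q^3R^{-1/2}\big)^{1/4}\le6q^{3/2}R^{-1/8}.$$
The symmetric argument bounds $\mathbb E(M-\pi)_+$. Thus
$$\mathbb E|\pi-\mathbb E_Y\pi|\le2\,\mathbb E|\pi-M|\le24q^{3/2}R^{-1/8}.$$
Sum over the $2^k$ outputs and divide by two.

**Item 2.** A query to $F$ takes two queries to $Y$. In the simulation, each query to $Y$ takes two queries to $\iota$. By Lemma 2.4, $8q$-wise independence suffices, and the error is at most $27(2q)^3/r$.

**Item 3.** Suppose $(S,f)$ satisfies Claim 3.3. Then $\mathsf{Draw}$ finds a ticket except with probability $e^{-L}$, and the ticket found is independent of $Y$. Hence $\Delta(\overline{\mathsf{Draw}},\mathcal E)\le e^{-L}$. Apply Item 1 with $q=32L$. ∎

*Proof of Claim 3.2.* Define $f_i$ like $f$, with the same $\gamma_u$, but with the $i$th term deleted from $\sigma$. Let $C_i=\{(0,u):f_i(u)\ne f(u)\}$. Let $F_i$ be the oracle built from $f_i$, the labels $Y$, and the tickets $z_{i'}$ with $i'\ne i$. Then $F_i$ is independent of $z_i$.

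Consider the intermediate oracle that uses $f_i$ and all the tickets. It agrees with $F$ outside $C_i$, and with $F_i$ outside the point $v_i=(1,z_i)$. Two applications of Lemma 2.2 give
$$\sqrt{w^F(v_i)}\le(1+2q)\sqrt{w^{F_i}(v_i)}+2q\sqrt{w^F(C_i)},$$
and therefore
$$w^F(v_i)\le18q^2\,w^{F_i}(v_i)+8q^2\,w^F(C_i).\tag{1}$$

Condition on $G=(z_1,\dots,z_R,f,Y)$, which determines $w^F$. Each $\gamma_u$ is then uniform on an interval of length at least $1/2$. The thresholds defining $f(u)$ and $f_i(u)$ differ by at most $\frac12R^{-1/2}$. So each $(0,u)$ lies in $C_i$ with conditional probability at most $R^{-1/2}$, and $\mathbb E[w^F(C_i)\mid G]\le qR^{-1/2}$.

Taking conditional expectations in (1) and then maximizing over $i$ gives
$$w_{\max}\le8q^3R^{-1/2}+18q^2\sum_i\mathbb E[w^{F_i}(v_i)\mid G].$$
By independence, $\mathbb E\,w^{F_i}(v_i)\le q/N$. The claim follows because $R/N\le R^{-1/2}$. ∎

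*Proof of Claim 3.3.* Let
$$X=\frac1N\sum_uf(u)\sigma(u)=R^{-1/2}\sum_i\hat f(z_i).$$
For $u\ne0$, the signs $(-1)^{z_i\cdot u}$ are independent and uniform. Thus $f(u)\sigma(u)$ has second moment $1$ and mean
$$\tfrac12\mathbb E[\sigma(u)\sin\sigma(u)]=\tfrac12\sqrt R\,\sin(R^{-1/2})\cos^{R-1}(R^{-1/2}).$$
As $R\to\infty$, this mean tends to $\frac12e^{-1/2}>0.3$.

Distinct nonzero vectors are linearly independent over $\mathbb F_2$, so the terms with $u\ne0$ are pairwise independent. The term $u=0$ contributes at most $\sqrt R/N$ in absolute value. By Chebyshev's inequality, $X\ge1/4$ with probability $1-O(1/N)$.

The tickets are distinct with probability at least $1-R^2/N=1-1/R$. When both events hold, the Cauchy–Schwarz inequality gives $\sum_{z\in S}\hat f(z)^2\ge X^2\ge1/16$. ∎

## 4 Verification with a One-Bit Tag

This section proves Theorem 1.1. We write tag bits as signs $\pm1$.

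### 4.1 The Oracle

For each $\mathcal D\in\mathfrak D$ and each $n$, draw an independent component as follows. Let $m$ be the output length of $\mathcal D(1^n)$, and let $\alpha=1/(4n)$.

1. Draw a uniformly random function $\tau:\{0,1\}^m\to\{\pm1\}$. Let $\mathcal E$ be the distribution of $(x,\tau(x))$ for $x\leftarrow\mathcal D(1^n)$.
2. For $j\in[n]$, let $e_j(x)=\tau(x)\nu_j(x)$, where the $\nu_j(x)$ are independent signs of mean $\alpha$.
3. Draw a ticket oracle $F$ for $\mathcal E$ with $L=16(m+n)$.

The oracle gives bitwise access to $F$ and to $e_1,\dots,e_n$. A query to $e_j$ must carry $2^j$ bits of padding. There is no direct access to $\tau$.

The oracle also contains an independent random length-preserving function, and the independent components of Section 6. For every fixing of the other components, the random function is a quantum-secure OWF with probability one, by the standard search lower bound [BBBV97]. This proves the first part of the theorem.

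The tagged distribution is $\widehat{\mathcal D}(1^n):=\mathsf{Draw}^F$, which is QPT-samplable.

Call a property of the oracle at length $n$ *typical* if it fails with probability at most $\mathrm{poly}(n)2^{-n}$. By the Borel–Cantelli lemma, a typical property almost surely holds for all large $n$. There are only countably many triples $(\mathcal D,p,t)$. So it suffices to fix one triple and derive correctness and security from typical properties.

By Theorem 3.1(3) and Markov's inequality, it is typical that
$$\Delta(\widehat{\mathcal D}(1^n),\mathcal E)\le2^{-n}.\tag{2}$$
In particular, $\widehat{\mathcal D}$ is a one-bit tagging of $\mathcal D$.

### 4.2 The Verifier

**Notations.** Set
$$\eta=\frac1{15p(n)},\qquad s=\frac{2n}{\alpha^2\eta^2},\qquad K=\frac{s^2}{\eta}.$$
These values do not depend on $t$. Let $j$ be the least positive integer with $2^j>t(n)$. For large $n$ we have $j\le n$. A $t$-time adversary cannot query $e_j,\dots,e_n$, while the verifier can query $e_j$ in polynomial time.

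Each oracle gate can be implemented with two queries to $F$, so put $q=2t(n)$. Let $r$ be the least power of two such that
$$216q^3/r\le\eta\qquad\text{and}\qquad sK/\sqrt r\le\eta.$$

Let $\mathcal L$ list the circuits with $s(m+1)$ output bits that are printed within $t(n)$ steps by one of the first $n$ Turing machines, on input $1^n$ with at most $\log t(n)$ advice bits. This list has polynomial size and does not depend on the oracle. For all large $n$, it contains the circuit of any given admissible adversary.

**Construction.** An *honest sample* below means a fresh output of $\mathsf{Draw}$.

**$\mathsf{Auth}(y_1,\dots,y_s)$, where $y_i=(x_i,b_i)$:**

1. Draw $K$ honest *reference samples*. Let $I$ be the set of indices $i$ such that $y_i$ is not among them.
2. Reject if $x_i=x_{i'}$ for distinct $i,i'\in I$.
3. Reject if $Z:=\sum_{i\in I}(\alpha-b_ie_j(x_i))>\alpha\eta s$. Otherwise accept.

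**$\mathsf{Plant}_{\mathcal A}(y)$:**

1. Choose $h\in[r]$ uniformly. Set $y'_h=y$, and fill the other entries of $(y'_1,\dots,y'_r)$ with honest samples.
2. Run $\mathsf{Sim}_{\mathcal A}(y'_1,\dots,y'_r)$ and pick one of its $s$ outputs uniformly.
3. Succeed if the picked output is $y$ and none of $y'_1,\dots,y'_{h-1}$ is $y$.

**$\mathsf{Flag}_{\mathcal A}(y)$:** Run $\mathsf{Plant}_{\mathcal A}(y)$ independently $r^2/\eta^2$ times. Let $\tilde g$ be $r$ times the fraction of successes. Flag $y$ if $\tilde g>1$.

**$\mathsf{Ver}(y_1,\dots,y_s)$:**

1. Reject if $\mathsf{Auth}(y_1,\dots,y_s)$ rejects.
2. For each $\mathcal A\in\mathcal L$, let $\Theta_{\mathcal A}$ be the fraction of the $y_i$ flagged by $\mathsf{Flag}_{\mathcal A}$. Let $\Theta'_{\mathcal A}$ be the flagged fraction of $s$ honest samples.
3. Accept if $\Theta_{\mathcal A}\le\Theta'_{\mathcal A}+\eta$ for all $\mathcal A\in\mathcal L$. Otherwise reject.

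This verifier runs in quantum polynomial time. By (2), replacing every honest sample by an exact sample from $\mathcal E$ changes its acceptance probability negligibly. We make this replacement throughout the analysis.

### 4.3 Analysis

For $\mathcal A\in\mathcal L$, the *real experiment* runs $\mathcal A$, applies $\mathsf{Auth}$ to its outputs, and returns a pair $(y,c)$. Here $y$ is a uniformly chosen output and $c\in\{\top,\bot\}$ is the verdict.

The *simulated experiment* uses $\mathsf{Sim}_{\mathcal A}(\mathcal E^{\otimes r})$ in place of $\mathcal A$. In this experiment, an output is *copied* if it is among the simulator's $r$ inputs, and *forged* otherwise.

We state three claims and postpone their proofs to the end of the section. Probabilities inside the claims are for a fixed oracle.

**Claim 4.1.** *It is typical that $\mathsf{Auth}$ rejects $\mathcal E^{\otimes s}$ with probability at most $2\eta$.*

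**Claim 4.2.** *It is typical that, for every $\mathcal A\in\mathcal L$, the simulated experiment satisfies $\Pr[y\text{ is forged and }c=\top]\le8\eta$.*

**Claim 4.3.** *Fix the oracle and $\mathcal A\in\mathcal L$. Let $\theta(y)$ be the probability that $\mathsf{Flag}_{\mathcal A}$ flags $y$, and let $\mu=\mathbb E_{y\leftarrow\mathcal E}\,\theta(y)$. Let $P$ be the distribution of $y$ in the simulated experiment. Then*
$$\Delta(P,\mathcal E)\le\mathbb E_{\rm sim}\big[\mathbf 1_{y\text{ forged}}+\mathbf 1_{y\text{ copied}}\,\theta(y)\big]-\mu+\eta.$$

**Correctness.** On input $\mathcal E^{\otimes s}$, each difference $\Theta_{\mathcal A}-\Theta'_{\mathcal A}$ is an average of $s$ independent mean-zero variables in $[-1,1]$. By Hoeffding's inequality, it exceeds $\eta$ with probability at most $e^{-n}$. By Claim 4.1, (2) and a union bound, $\mathsf{Ver}$ rejects $\widehat{\mathcal D}(1^n)^{\otimes s}$ with probability at most $2\eta+\mathsf{negl}(n)\le1/p(n)$.

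**Adaptive security.** Fix $\tau$, the functions $e_1,\dots,e_n$, and all other components. The real experiment is then an algorithm with $q$ queries to $F$ and $m+2$ output bits, because $\mathsf{Auth}$ with exact samples does not query $F$.

Apply Theorem 3.1(1)–(2), Markov's inequality and a union bound over $\mathcal L$. It is typical that, for every $\mathcal A\in\mathcal L$, the real and simulated distributions of $(y,c)$ are within distance $\eta+2^{-n}\le2\eta$.

Now fix an oracle with all these typical properties, and fix $\mathcal A\in\mathcal L$. Define $\Psi(y,\bot)=1$ and $\Psi(y,\top)=\theta(y)$. In the simulated experiment,
$$\mathbf 1_{y\text{ forged}}+\mathbf 1_{y\text{ copied}}\,\theta(y)\le\Psi(y,c)+\mathbf 1_{y\text{ forged},\,c=\top}.$$
Claims 4.2 and 4.3 therefore give $\Delta(P,\mathcal E)\le\mathbb E_{\rm sim}\Psi-\mu+9\eta$. Passing to the real experiment costs at most $2\eta$ on each side, so
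$$\Delta(\mathsf{Marginal}_{\mathcal A},\mathcal E)\le\mathbb E_{\rm real}\Psi-\mu+13\eta.\tag{3}$$

Consider a run of $\mathsf{Ver}$ on the outputs of $\mathcal A$. The flags use fresh randomness, and acceptance implies $\Theta_{\mathcal A}\le\Theta'_{\mathcal A}+\eta$. Hence
$$\begin{aligned}
\mathbb E_{\rm real}\Psi&=\Pr[c=\bot]+\mathbb E[\mathbf 1_{c=\top}\,\Theta_{\mathcal A}]\\
&\le\Pr[\mathsf{Ver}\text{ rejects}]+\mathbb E[\mathbf 1_{\mathsf{Ver}\text{ accepts}}\,\Theta_{\mathcal A}]\\
&\le\Pr[\mathsf{Ver}\text{ rejects}]+\mu+\eta.
\end{aligned}$$
Together with (2) and (3), this gives
$$\Pr[\mathsf{Ver}\text{ accepts}]\le1-\Delta(\mathsf{Marginal}_{\mathcal A},\widehat{\mathcal D}(1^n))+14\eta+\mathsf{negl}(n).$$
The last two terms sum to at most $1/p(n)$ for large $n$. This proves Theorem 1.1. Corollary 1.2 follows from (2) by taking $\mathcal D$ uniform, since $\mathcal E$ then has entropy exactly $n$. ∎

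*Proof of Claim 4.1.* Two honest samples have the same first part only if they are equal. Since $a(1-a)^K\le1/K$ for $a\in[0,1]$, Step 2 rejects with probability at most
$$s^2\sum_y\mathcal E(y)^2(1-\mathcal E(y))^K\le s^2/K=\eta.$$

For Step 3, average over the oracle as well. Condition on $\tau$ and on all samples, and suppose that Step 2 passes. Then $Z=\sum_{i\in I}(\alpha-\nu_j(x_i))$ is a sum of at most $s$ independent mean-zero terms, each in an interval of length two. By Hoeffding's inequality, Step 3 rejects with probability at most $e^{-\alpha^2\eta^2s/2}=e^{-n}$. By Markov's inequality, this probability is typically at most $\eta$ for the fixed oracle. ∎

*Proof of Claim 4.2.* Fix $\mathcal A$, and let $J\subseteq I$ index the forged outputs in $I$. Consider two events:

- $B_1$: some forged output is a reference sample.
- $B_2$: $\mathsf{Auth}$ accepts and $|J|>6\eta s$.

Outside these events, acceptance implies that at most a $6\eta$ fraction of the outputs are forged. It suffices to show that each event typically has probability at most $\eta$.

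*The event $B_1$.* Let $\beta$ be the largest $\mathcal E$-probability of a string that is not among the simulator's inputs. Then
$$\mathbb E\,\beta^2\le\sum_y\mathcal E(y)^2(1-\mathcal E(y))^r\le1/r.$$
For a fixed oracle, the reference samples are independent of the simulation. So $\Pr[B_1]\le sK\,\mathbb E\beta\le sK/\sqrt r\le\eta$.

*The event $B_2$.* We average over the oracle. Given $e_1,\dots,e_{j-1}$, the values $\tau(x)$ are independent across $x$. The odds between the two values of $\tau(x)$ are at most
$$\Big(\frac{1+\alpha}{1-\alpha}\Big)^n\le e^{2/3}<2,$$
so each value has probability at least $1/3$.

Condition also on $(S,f)$, the other components, the simulator's inputs and outputs, and the reference samples. Call $x$ *revealed* if it is the first part of an input or of a reference sample. The revealed points are chosen independently of $\tau$. The simulator sees neither $Y$ nor $e_j,\dots,e_n$, so its outputs carry no further information about $\tau$. The tags of unrevealed points therefore remain independent, with the same probabilities as above.

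The conditioning determines $I$ and $J$. We may assume that Step 2 passes and that $|J|>6\eta s$, since otherwise $B_2$ does not occur. Let $i\in J$.

- If $x_i$ is revealed, then $(x_i,\tau(x_i))$ is an input or a reference sample, while $y_i$ is neither. So $b_i\ne\tau(x_i)$.
- If $x_i$ is unrevealed, then $b_i\ne\tau(x_i)$ with probability at least $1/3$. These events are independent because the $x_i$ are distinct.

Let $W$ be the number of wrong tags in $I$. By Hoeffding's inequality, $W\ge|J|/3-\eta s\ge\eta s$ except with probability at most $e^{-2\eta^2s}\le e^{-n}$.

Finally, condition on $\tau$ and suppose that $W\ge\eta s$. The noise $\nu_j$ is still independent of everything conditioned on. So $Z$ is a sum of independent terms with total mean $2\alpha W\ge2\alpha\eta s$. Hoeffding's inequality gives $\Pr[Z\le\alpha\eta s]\le e^{-n}$.

Thus $\Pr[B_2]\le2e^{-n}$ on average over the oracle. Markov's inequality and a union bound over $\mathcal L$ finish the proof. ∎

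*Proof of Claim 4.3.* Let $P_{\rm c}(y)$ be the probability that the chosen output is $y$ and is copied. Let $g(y)=r\Pr[\mathsf{Plant}_{\mathcal A}(y)\text{ succeeds}]$. Splitting according to the first input position that holds $y$ gives
$$P_{\rm c}(y)=\mathcal E(y)\,g(y).$$

The estimate $\tilde g$ is unbiased and has variance at most $\eta^2$, so $\mathbb E|\tilde g-g(y)|\le\eta$. For all reals $g$ and $\tilde g$,
$$(g-1)_+\le(g-1)\mathbf 1_{\tilde g>1}+|\tilde g-g|.$$
Hence $(g(y)-1)_+\le(g(y)-1)\theta(y)+\eta$. Write $\phi$ for the probability that the chosen output is forged. Then
$$\Delta(P,\mathcal E)=\sum_y(P(y)-\mathcal E(y))_+\le\phi+\sum_y\mathcal E(y)(g(y)-1)_+\le\phi+\sum_yP_{\rm c}(y)\theta(y)-\mu+\eta.$$
This is the claimed bound. ∎

## 5 Hardness of Verification against Advice

*Proof of Theorem 1.3.* Let $\mathcal D$ be QPT-samplable with output length $m$ and min-entropy $\omega(\log n)$. Quantum-secure OWFs give a pseudorandom function $\mathsf{PRF}_\kappa:\{0,1\}^m\to\{0,1\}$ with keys of length $\lfloor n^\delta\rfloor$, secure against QPT distinguishers [HILL99, GGM86, Zha12a].

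Suppose that $\mathcal D$ is verifiable against $n^\delta$ bits of advice. Take $p=10$, and let $s$ be the resulting number of samples.

**Construction.** The adversary $\mathcal A_\kappa$ receives $\kappa$ as advice. For each of its $s$ outputs, it draws $n$ fresh samples from $\mathcal D$. It returns the first with $\mathsf{PRF}_\kappa(x)=0$, or the last if there is none. Let $\mathsf{Ver}$ be the verifier for this adversary's running time.

**Acceptance.** Replace the pseudorandom function by a random function. The $ns$ samples are distinct except with negligible probability, and in that case their function values are independent coins. The outputs are therefore negligibly close to $\mathcal D^{\otimes s}$. By correctness and pseudorandomness, $\mathsf{Ver}$ accepts $\mathcal A_\kappa$ with probability at least $0.9-\mathsf{negl}(n)$ on average over $\kappa$.

**Statistical distance.** Let $\beta_\kappa=\Pr_{x\leftarrow\mathcal D}[\mathsf{PRF}_\kappa(x)=0]$. For independent $x,x'\leftarrow\mathcal D$,
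$$\mathbb E_\kappa(2\beta_\kappa-1)^2=\mathbb E\big[(-1)^{\mathsf{PRF}_\kappa(x)+\mathsf{PRF}_\kappa(x')}\big]\le\mathsf{negl}(n).$$
So all but a negligible fraction of keys have $\beta_\kappa\in[0.4,0.6]$. For such a key, each output of $\mathcal A_\kappa$ has function value $0$ with probability at least $1-0.6^n$. Hence $\Delta(\mathsf{Marginal}_{\mathcal A_\kappa},\mathcal D)\ge1/3$ for large $n$.

For every large $n$, some key therefore gives distance at least $1/3$ and acceptance probability at least $0.8$. Since $0.8>1-\frac13+\frac1{10}$, this contradicts security. ∎

## 6 Failure of Efficient Coding for $quK^t$

Relative to an oracle, the circuits in the definition of $quK^t$ may contain oracle gates. We use one fact, whose proof relativizes [CGG+25a, Theorem 3.3]. For every QPT sampler $\mathcal Q$, there is a polynomial $t_0$ such that
$$quK^{t_0(n)}(x|1^n)\le-\log\Pr[x\leftarrow\mathcal Q(1^n)]+O(1).$$

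A *decoder* is a QPT oracle algorithm that receives $1^n$, a uniformly random public string $\omega$ of polynomial length, and a quantum state. It outputs $n$ bits.

**Theorem 6.1.** *Relative to the oracle of Theorem 1.1, there are a polynomial $t_0$ and strings $x^{(n)}\in\{0,1\}^n$ with the following properties.*

1. *For all large $n$, $quK^{t_0(n)}(x^{(n)}|1^n)\le\log^2n+O(1)$.*
2. *For every decoder and all large $n$, the following holds for at least $9/10$ of the strings $\omega$. No state on $a=n-\lceil3\log n\rceil$ qubits makes the decoder output $x^{(n)}$ with probability at least $1/2$.*

*The state may depend on $\omega$ and on the oracle.*

*Proof.* **Construction.** For each $n$, put $k=\lceil\log^2n\rceil$ and draw independent uniform strings $x_1,\dots,x_{2^k}\in\{0,1\}^n$. Let $\mathcal E$ output a uniformly chosen entry of this list. Include in the oracle a ticket oracle for $\mathcal E$ with $L=32n$. Set $x^{(n)}=x_1$.

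**Small complexity.** By Theorem 3.1(3), it is typical that $\mathsf{Draw}$ outputs $x_1$ with probability at least $2^{-k}-2^{-n}$. This gives Item 1.

**No short description.** Fix a decoder making $q=\mathrm{poly}(n)$ queries, the string $\omega$, and all other components. The decoder performs a POVM $\{M_x\}$ on its $a$ input qubits. Let $\overline M_x=\mathbb E_YM_x$. We must bound the operator norm $\|M_{x_1}\|$.

By polarization, every entry of $M_x$ is a linear combination of output probabilities on fixed states, with coefficients of total absolute value at most $2$. The operator norm is at most the sum of the absolute values of the $4^a$ entries. Theorem 3.1(1) therefore gives
$$\mathbb E\sum_x\|M_x-\overline M_x\|\le48\cdot4^a\,2^nq^{3/2}2^{-L/8}\le\mathrm{poly}(n)2^{-n}.\tag{4}$$

Choose a power of two $r=\mathrm{poly}(n)$ with $216q^3/r\le1/12$. Consider the simulated decoder whose $r$ samples come from the modified list $(0^n,x_2,\dots,x_{2^k})$, and let $\{M'_x\}$ be its POVM. Modifying the list changes output probabilities by at most $r2^{-k}$, which is at most $1/12$ for large $n$. Applying Theorem 3.1(2) to every input state gives
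$$\|\overline M_x-M'_x\|\le1/6\quad\text{for all }x.\tag{5}$$

The POVM $\{M'_x\}$ is independent of the uniform string $x_1$. Hence
$$\mathbb E\|M'_{x_1}\|\le2^{-n}\,\mathbb E\sum_x\operatorname{Tr}M'_x=2^{a-n}\le n^{-3}.\tag{6}$$

By (5), $\|M_{x_1}\|\ge1/2$ requires $\|M_{x_1}-\overline M_{x_1}\|\ge1/6$ or $\|M'_{x_1}\|\ge1/6$. By (4) and (6), this has probability $O(n^{-3})$ for each $\omega$. By Markov's inequality, it holds for more than a tenth of the strings $\omega$ with probability $O(n^{-3})$ over the oracle. These bounds are summable and there are countably many decoders, so Item 2 holds almost surely. ∎
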